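# A WITHIN-TOKEN FLOOR FOR TRAINED SOFTMAX HEADS, WITH THE SHARP CONSTANTS 1/2 AND 3/4

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let a context and its next token have an arbitrary finite joint law, and let features and a softmax head be fitted to them by cross-entropy with weight decay $\lambda$. Write $D$ for the dispersion of the features and $W$ for its within-token part. Neural collapse means $W/D\to0$. The known information floors bound $D$ and do not exclude this. We prove that every local minimum, in every dimension $d$, satisfies

$$\frac WD\ \ge\ \frac{1-\lambda^2}{2}+(s-\lambda)^2-3\Big(v+\frac\tau\lambda+\frac{R^2}{\lambda d}\Big).$$

Here $s$ is the alignment of features with rows, $R$ is their radius, $v$ is the spread of their squared norms, and $\tau$ measures the largest spike of the conditional covariances. Under a spectral gap, $\tau\to0$ forces $v\to0$. So, for small $\lambda$, a wide minimum without spikes keeps at least half of its variance within tokens, and three quarters if it is self-dual. Both constants are sharp, and so is the curve between them. We then solve the language of $n$ independent binary concepts of correlation $\rho$, at every local minimum with $d\gg n$. Once $2\rho>1+\lambda$, the dispersion leaves the linear features and concentrates on parities of one degree, or of two adjacent degrees. Once $\rho+\rho^2>1+\lambda$ and $d\gg n^2$, the correlation of every linear probe with every concept tends to zero.

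## 1. INTRODUCTION

**The objects.** A *language* is a law $P$ of a context $X$ and a token $Y$ on a finite set $\mathcal X\times\mathcal Y$, with positive marginals $\mu,\nu$. A *head* consists of features $h:\mathcal X\to\mathbb R^d$, rows $w:\mathcal Y\to\mathbb R^d$ and biases $b:\mathcal Y\to\mathbb R$. Its law is

$$Q(x,y)=\mu(x)\,\mathrm{softmax}\big(\langle h(x),w(\cdot)\rangle+b\big)_y .$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm under $\mu$ or $\nu$. For $0<\lambda<1$ the training objective is

$$\mathcal L(h,w,b)=-\mathbb E_P\log\frac{Q(Y\mid X)}{\nu(Y)}+\frac\lambda2\big(\|h\|^2+\|w\|^2\big).\tag{1}$$

This is the unconstrained features model [9] with soft labels [13] and frequency-weighted decay. For uniform marginals the penalty is ordinary weight decay, after rescaling. A head is *stable* if the gradient of $\mathcal L$ vanishes and its Hessian is positive semidefinite. Every local minimum is stable.

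For a joint law $N$, let $I(N)$ be its mutual information and $m_N(y)=\mathbb E_N[h\mid Y=y]$ its token means. The *realized information* is $I=I(Q)$. The *dispersion* and the *within-token dispersion* are

$$D=\mathbb E|h-\mathbb Eh|^2,\qquad W=\mathbb E_P|h(X)-m_P(Y)|^2 .$$

When $D>0$, the *between-token share* and the *alignment* are

$$\beta=1-W/D,\qquad s=\mathbb E_P\langle h(X),w(Y)\rangle/D .$$

A head is *self-dual* if $m_P$ is a multiple of $w$. Neural collapse [10] corresponds to $(s,\beta)=(1,1)$.

**The sources, and the question they leave.** Abrahao [1] measures $W/D$ in fourteen language models and finds 79–91%, with one exception at 69%. He argues that collapse is forbidden because dispersion stores information, and proves a floor for two classes. The paper [2] proves the general floor $I\le\frac18R_\Delta^2D$, where $R_\Delta$ is the diameter of the rows.

These floors hold for every head, and they bound $D$. A fully collapsed simplex satisfies them with $W=0$. They therefore leave open the question in the title of [1]: does anything force a fixed fraction of the variance to stay *within* tokens?

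Let $\rho$ be the maximal correlation of the language, that is, the largest correlation under $P$ between a function of $X$ and a function of $Y$. Then $W/D\ge1-\rho^2$ by definition. For arbitrary features nothing more is true, and this bound vanishes as $\rho\to1$. A universal constant has to come from training.

**Results.** Theorem 4.1 is the inequality of the abstract. Corollary 4.3 and Theorem 5.1 together identify, in the limit $\lambda\to0$, exactly which pairs $(s,\beta)$ occur at wide minima without spikes:

$$s\ge0,\qquad s^2\le\beta\le\tfrac12-s^2 .\tag{2}$$

In this region $W/D\ge\frac12$. On its self-dual edge $\beta=s^2$, one has $W/D\ge\frac34$. Some hypothesis on spikes is necessary, since classical neural collapse does occur, and it has a spike of the order that the theorem demands (Proposition 5.2).

Section 6 determines what training does when the natural linear representation would violate the floor. For $n$ independent binary concepts, Theorem 6.3 gives the information, the dispersion and the degree of the features at every stable head with $d\gg n$. Three of its regimes are as follows.

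| regime | degree of the features | mass of $Q$ on unrelated tokens | limit of $W/D$ |
|---|---|---|---|
| $\rho<1/2$, $\lambda$ small | $1$ | $0$ | $1-\rho^2$ |
| $1/2<\rho<2/3$, $\lambda$ small | $2$ | $0$ | $1-\rho^4$ |
| $\rho\to1$, $\lambda$ fixed | $\to\infty$ | $\to\lambda$ | $\to0$ |

Theorem 6.4 locates the point where linear probes fail. It is $\rho+\rho^2=1+\lambda$, which tends to $\rho=(\sqrt5-1)/2$ as $\lambda\to0$. This happens although a head with linear features can represent the language exactly.

**The route.** The proof of the floor has three steps.

1. Stationarity makes each row a difference of token means: $\lambda w=m_P-m_Q$.
2. Stability bounds the operator norm of $P-Q$ by $\lambda+2R^2/d$. No other feature can be much more useful than those in use.
3. We apply this bound to the feature $hh^\top$. Without spikes, its token means under $P$ and $Q$ differ by about $\lambda(m_Pw^\top+wm_P^\top)$. This is too large unless the token means are short.

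## 2. PRELIMINARIES

A *coupling* is a law with marginals $\mu,\nu$. Put $\ell=\log\big(Q/(\mu\otimes\nu)\big)$. It differs from $\langle h,w\rangle$ by a function of $x$ plus a function of $y$, and such terms have the same mean under all couplings. For $e\in\mathbb R^d$ write $h_e=\langle e,h\rangle$ and $w_e=\langle e,w\rangle$.

**Lemma 2.1 (critical heads).** *A head is a critical point of (1) if and only if $Q$ is a coupling and*

$$\lambda w=m_P-m_Q,\qquad \lambda h=\mathbb E_P[w\mid X]-\mathbb E_Q[w\mid X].\tag{3}$$

*In that case $\mathbb Eh=\mathbb Ew=0$ and $\mathbb E\,hh^\top=\mathbb E\,ww^\top$. Moreover*

$$\mathcal L=-I,\qquad \lambda D\le I(P)-I,\qquad I\le\mathbb E_Q\langle h,w\rangle=(s-\lambda)D\le D.\tag{4}$$

*Proof.* The three conditions are the derivatives in $b$, $w$ and $h$. Averaging (3) shows that $h$ and $w$ are centred. Also $\lambda\mathbb E\,hh^\top=(\mathbb E_P-\mathbb E_Q)[wh^\top]$ and $\lambda\mathbb E\,ww^\top=(\mathbb E_P-\mathbb E_Q)[hw^\top]$. These symmetric matrices are transposes of each other, so they are equal.

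Taking traces gives $(\mathbb E_P-\mathbb E_Q)\langle h,w\rangle=\lambda D$, and hence $\mathbb E_P\ell=I+\lambda D$. This gives $\mathcal L=-I$. Gibbs' inequality $\mathbb E_P\ell\le I(P)$ gives the second claim. Finally $\mathbb E_Q\langle h,w\rangle=I-\mathbb E_{\mu\otimes\nu}\ell\ge I$, and it is at most $D$ by Cauchy–Schwarz. □

At a critical head $\beta=\|m_P\|^2/D$ and $s=\mathbb E\langle m_P,w\rangle/D$. So $s^2\le\beta$, with equality exactly in the self-dual case.

**Lemma 2.2 (compensation).** *For every head and every coupling $N$,*

$$\mathcal L+I(N)=\mathrm{KL}(N\|Q)+\frac\lambda2\big(\|h\|^2+\|w\|^2\big)-(\mathbb E_P-\mathbb E_N)\langle h,w\rangle.\tag{5}$$

*Consequently, a critical head is a global minimizer if $(\mathbb E_P-\mathbb E_Q)[f(X)g(Y)]\le\lambda\|f\|\|g\|$ for all real $f,g$.*

*Proof.* We have $\mathbb E_P\ell=\mathbb E_N\ell+(\mathbb E_P-\mathbb E_N)\langle h,w\rangle$ and $I(N)-\mathbb E_N\ell=\mathrm{KL}(N\|Q)$, which gives (5). For the consequence, let $N$ be the law of the critical head. By (5), every head has objective at least $-I(N)$. By (4), the critical head attains this value. □

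## 3. THE SECOND-ORDER ESTIMATE

Let $R$ be the largest of the norms $|h(x)|$ and $|w(y)|$, and put $\Lambda=\lambda+2R^2/d$.

**Proposition 3.1.** *Let the head be stable, and let $F(x)$ and $G(y)$ take values in any Euclidean space. Then*

$$(\mathbb E_P-\mathbb E_Q)\langle F,G\rangle\le\frac\lambda2\big(\|F\|^2+\|G\|^2\big)+\frac1d\,\mathbb E_Q\big[|F|^2|w|^2+|G|^2|h|^2\big].\tag{6}$$

*The last term can be omitted if $d\ge|\mathcal Y|$. In every dimension,*

$$(\mathbb E_P-\mathbb E_Q)\langle F,G\rangle\le\Lambda\|F\|\|G\|.\tag{7}$$

*Proof.* Take real functions $f(x),g(y)$ and a unit vector $e$. Along the line $(h+tfe,\ w+tge,\ b)$, the logits change by $t(fw_e+gh_e)+t^2fg$. The coefficient of $t^2$ in $\mathcal L$ is

$$\frac\lambda2\big(\|f\|^2+\|g\|^2\big)-(\mathbb E_P-\mathbb E_Q)[fg]+\frac12\,\mathbb E\,\mathrm{Var}_Q(fw_e+gh_e\mid X),$$

and it is nonnegative. Its last term is at most $\mathbb E_Q[f^2w_e^2+g^2h_e^2]$. Average over $e$ in an orthonormal basis, and sum over the coordinates $(f,g)$ of $(F,G)$. This proves (6).

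If $d\ge|\mathcal Y|$, the centred rows span a proper subspace. We can then choose $e$ with $w_e=0$, and $h_e=0$ follows from Lemma 2.1.

Finally, the right side of (6) is at most $\frac\Lambda2(\|F\|^2+\|G\|^2)$. Replacing $(F,G)$ by $(cF,G/c)$ and optimizing $c$ gives (7). □

## 4. THE FLOOR

Two dimensionless quantities enter the error term. The *norm spread* $v\ge0$ is given by

$$v^2D^2=\max\big\{\mathrm{Var}\,|h|^2,\ \mathrm{Var}\,|w|^2\big\}.$$

The *spike* $\tau\ge0$ is given by

$$\tau^2D^2=\max_{N\in\{P,Q\}}\max\big\{\mathbb E\|\mathrm{Cov}_N(h\mid Y)\|_{\rm op}^2,\ \mathbb E\|\mathrm{Cov}_N(w\mid X)\|_{\rm op}^2\big\}.$$

Thus $\tau$ is small when the conditional variability, under the data and under the model, is spread over many directions.

**Theorem 4.1 (the within-token floor).** *For every language, every $d$ and every stable head with $D>0$,*

$$\frac WD\ \ge\ \frac{1-\lambda^2}2+(s-\lambda)^2-3\varepsilon,\qquad \varepsilon=v+\frac\tau\lambda+\frac{R^2}{\lambda d}.\tag{8}$$

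By (4), the term $(s-\lambda)^2$ is at least $(I/D)^2$.

*Proof.* Put

$$\bar m=\tfrac12(m_P+m_Q)=m_P-\tfrac\lambda2w,\qquad A=\bar m\,w^\top+w\,\bar m^\top,\qquad S=\mathrm{Cov}_P(h\mid Y)-\mathrm{Cov}_Q(h\mid Y).$$

By (3), $m_Pm_P^\top-m_Qm_Q^\top=\lambda A$. Therefore

$$\mathbb E_P[hh^\top\mid Y]-\mathbb E_Q[hh^\top\mid Y]=\lambda A+S.$$

Give matrices the Frobenius inner product, so that

$$|A|^2=2|w|^2|\bar m|^2+2\langle w,\bar m\rangle^2.\tag{9}$$

*Upper bound on $\|A\|$.* By (9), $|\langle S,A\rangle|=2|w^\top S\bar m|\le\sqrt2\,\|S\|_{\rm op}|A|$. The operator norm of a difference of two positive semidefinite matrices is at most the larger of their norms, so $\mathbb E\|S\|_{\rm op}^2\le2\tau^2D^2$. Applying (7) with $F=hh^\top$ and $G=A$ gives

$$\lambda\|A\|^2-2\tau D\|A\|\le\Lambda\,(\mathbb E|h|^4)^{1/2}\|A\| .$$

Since $\mathbb E|h|^4\le D^2(1+v^2)$, it follows that

$$\frac{\|A\|}D\le\Big(1+\frac{2R^2}{\lambda d}\Big)\sqrt{1+v^2}+\frac{2\tau}\lambda.\tag{10}$$

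*Lower bound on $\|A\|$.* The vector $\bar m$ is the token mean under $(P+Q)/2$, so $\mathbb E|\bar m|^4\le\mathbb E|h|^4$ by Jensen's inequality. Writing $|w|^2=D+(|w|^2-D)$ and using Cauchy–Schwarz,

$$\mathbb E\,|w|^2|\bar m|^2\ge D\|\bar m\|^2-D^2v\sqrt{1+v^2}.$$

We also have $\|\bar m\|^2=D(\beta-\lambda s+\lambda^2/4)$ and $\mathbb E\langle w,\bar m\rangle=D(s-\lambda/2)$. Substituting in (9), and using Jensen's inequality on its second term,

$$\frac{\|A\|^2}{2D^2}\ge\beta+(s-\lambda)^2-\frac{\lambda^2}2-v\sqrt{1+v^2}.\tag{11}$$

*Conclusion.* If $\varepsilon>\frac12$, the right side of (8) is negative, because $|s-\lambda|\le1$. So assume $\varepsilon\le\frac12$. Then $\sqrt{1+v^2}\le1+v/4$, and the right side of (10) is at most $1+\eta$, where

$$\eta=\frac{2R^2}{\lambda d}+\frac{2\tau}\lambda+\frac v2\le1 .$$

Now (11) gives

$$\beta+(s-\lambda)^2-\frac{\lambda^2}2\ \le\ \frac12+\frac32\eta+\frac98v\ \le\ \frac12+3\varepsilon .$$

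This is (8), since $W/D=1-\beta$. □

When the language has a spectral gap, the norms need no separate hypothesis.

**Proposition 4.2 (no spikes implies equal norms).** *Let $P$ have maximal correlation at most $\rho$, let the head be stable with $D>0$, and suppose $\gamma=1-\rho-\Lambda>0$. Then*

$$\frac{v^2}{\sqrt{1+v^2}}\le\frac{16\,\tau}{\lambda^2\gamma}.$$

*Proof.* By (7), both $P$ and $Q$ have maximal correlation at most $1-\gamma$. Let $Z=\langle h,w\rangle$. For $N\in\{P,Q\}$ put $a_N=\mathbb E_N[Z\mid X]$ and $a_N'=\mathbb E_N[Z\mid Y]$. Then

$$\gamma\,(\mathrm{Var}\,a_N+\mathrm{Var}\,a_N')\le\mathbb E_N(a_N-a_N')^2\le2\,\mathbb E\,\mathrm{Var}_N(Z\mid X)+2\,\mathbb E\,\mathrm{Var}_N(Z\mid Y).$$

Since $\mathrm{Var}_N(Z\mid Y)=w^\top\mathrm{Cov}_N(h\mid Y)\,w$, Cauchy–Schwarz bounds its mean by $\tau D^2\sqrt{1+v^2}$. The same holds given $X$. So each of the four functions $a_N,a_N'$ has variance at most $4\tau D^2\sqrt{1+v^2}/\gamma$. By (3), $\lambda|h|^2=a_P-a_Q$ and $\lambda|w|^2=a_P'-a_Q'$. The claim follows. □

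**Corollary 4.3.** *Fix $\rho$ and $\lambda$ with $\rho+\lambda<1$. Take any sequence of languages of maximal correlation at most $\rho$, with stable heads such that $D>0$, $\tau\to0$ and $R^2/d\to0$. Then every limit point of $(s,\beta)$ satisfies*

$$s\ge\lambda,\qquad s^2\le\beta\le\frac{1+\lambda^2}2-(s-\lambda)^2 .$$

*In particular $\liminf W/D\ge(1-\lambda^2)/2$. If moreover $\beta-s^2\to0$, then $\liminf W/D\ge1-(1+\lambda)^2/4$.*

*Proof.* Proposition 4.2 gives $v\to0$, so $\varepsilon\to0$. Apply (8) and Lemma 2.1. When $\beta=s^2$, the upper bound reads $(s-\lambda/2)^2\le\frac14$. □

**Remark 4.4 (components).** Equations (3) are linear. So for any linear map $L$, the proofs of Theorem 4.1 and Proposition 4.2 apply with $D,W,s,v,\tau$ computed from $(Lh,Lw)$, and with $Q,R,d$ unchanged. In particular, outlying directions can be projected away, and the floor then applies to the remaining component.

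## 5. SHARPNESS, AND THE ROLE OF THE HYPOTHESES

The witnesses are product languages. Let $\nu_1$ be a symmetric, finitely supported law on $\mathbb R\setminus\{0\}$, with variance $\sigma^2$. In $L^2(\nu_1)$ put

$$g(y)=y/\sigma,\qquad u_t=\tanh+\,t\,g,\qquad \beta_t=\|u_t\|^2,\qquad s_t=\langle u_t,g\rangle .$$

Assume $|u_\lambda|<1$ on the support of $\nu_1$. For $0\le t\le\lambda$ and $x\in\{\pm1\}^n$ define

$$N_t(x,y)=\prod_{j=1}^n\tfrac12\,\nu_1(y_j)\big(1+x_ju_t(y_j)\big).$$

Take the language $P=N_\lambda$ and the head

$$h=\sqrt\sigma\,x,\qquad w=y/\sqrt\sigma,\qquad b=\sum_j\log\frac{\nu_1(y_j)}{\cosh y_j},$$

padded with zeros to dimension $d=n^2$.

This head has law $N_0$ and satisfies (3), so it is critical. It has $D=n\sigma$ and $(s,\beta)=(s_\lambda,\beta_\lambda)$. The conditional covariances are diagonal with bounded entries, so $\tau=O(1/n)$. Also $v=O(n^{-1/2})$ and $R^2=O(n)$. Hence $\varepsilon\to0$ as $n\to\infty$.

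For $T\subseteq\{1,\dots,n\}$ write $x_T=\prod_{j\in T}x_j$. Then $\mathbb E_{N_t}[x_T\mid y]=\prod_{j\in T}u_t(y_j)$. Each $u_t$ has mean zero, so such products over different sets $T$ are orthogonal. It follows that $P$ has maximal correlation $\sqrt{\beta_\lambda}$. It also follows, by Lemma 2.2, that the head is a global minimizer if

$$\|u_\lambda^{\otimes k}-u_0^{\otimes k}\|\le\lambda\qquad\text{for all }k\ge1.\tag{12}$$

**Theorem 5.1 (sharpness).**

(i) *Let $(s_*,\beta_*)$ lie in the region (2), and let $\eta>0$. For every sufficiently small $\lambda$ there is a sequence of global minimizers that satisfies the hypotheses of Corollary 4.3 and has $(s,\beta)$ within $\eta$ of $(s_*,\beta_*)$.*

(ii) *For every $\lambda\in(0,1)$ there is a sequence of self-dual global minimizers with $\varepsilon\to0$ and $W/D=1-(1+\lambda)^2/4$.*

*Proof.* (i) We may assume that $(s_*,\beta_*)$ is an interior point. Choose $a,c>0$ with $\tanh^2a=\beta_*$ and $a\tanh a/\sqrt{a^2+c}=s_*$. Let $|y|=a$ with probability $1-\delta$, and $|y|=\sqrt{c/\delta}$ with probability $\delta$. As $\delta\to0$, we have $(s_0,\beta_0)\to(s_*,\beta_*)$.

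Fix a small $\delta$. For all small $\lambda$ we then have $|u_\lambda|<1$, and for $0\le t\le\lambda$ the point $(s_t,\beta_t)$ lies in (2) and within $\eta$ of $(s_*,\beta_*)$. The derivative of $t\mapsto u_t^{\otimes k}$ has squared norm

$$V_k=k\beta_t^{k-1}+k(k-1)s_t^2\beta_t^{k-2}.$$

Here $V_1=1$, $V_2=2(\beta_t+s_t^2)\le1$ and $V_3\le3\beta_t(1-\beta_t)\le\frac34$. For $k\ge3$, the bounds $s_t^2\le\beta_t\le\frac12$ give $V_{k+1}/V_k\le(1+1/k)^2\beta_t<1$. Integrating over $t$ proves (12).

(ii) Let $\rho=(1+\lambda)/2$ and $r=\rho-\lambda$, and let $\nu_1$ be uniform on $\pm\operatorname{artanh}r$. Then $u_0=rg$ and $u_\lambda=\rho g$, so $s=\rho$ and $\beta=\rho^2$. Condition (12) holds because $\rho^k-r^k\le(\rho-r)(\rho+r)^{k-1}=\lambda$. □

**Proposition 5.2 (two controls).** *Theorem 4.1 fails for heads that are only critical. It also fails if the term $\tau/\lambda$ is removed.*

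*Proof.* The head in the proof of Theorem 5.1(ii) is critical, with $\varepsilon\to0$, for every $\rho\in(\lambda,1)$. Its share $W/D=1-\rho^2$ can be arbitrarily small.

For the second claim, let $X=Y$ be uniform on $m$ points. Take $b=0$, and let $h=w$ be a centred regular simplex, scaled so that $Q=(1-\lambda)P+\lambda\,\mu\otimes\nu$. Then (3) holds, and $(\mathbb E_P-\mathbb E_Q)[fg]=\lambda\,\mathrm{Cov}_P(f,g)$. So this head is a global minimizer in arbitrarily large dimension, with $W=0$ and $v=0$. Its spike is $\tau=\lambda(1-\lambda)+\lambda/(m-1)$. □

## 6. PAST THE FLOOR: INDEPENDENT CONCEPTS

Fix $0<\lambda<\rho<1$. Let $P=P_\rho$ be the language on $\{\pm1\}^n\times\{\pm1\}^n$ in which the pairs $(x_j,y_j)$ are independent, have uniform marginals and satisfy $\mathbb E\,x_jy_j=\rho$. Its information is $n\iota(\rho)$, where

$$\iota(r)=\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r)=\sum_{i\ge1}\frac{r^{2i}}{2i(2i-1)} .$$

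Expand $h=\sum_T\hat h_Tx_T$, and let $D_k=\sum_{|T|=k}|\hat h_T|^2$ be the dispersion in degree $k$. Then $W=\sum_{k\ge1}(1-\rho^{2k})D_k$.

**A problem in two variables.** Put $c_k=\rho^k-\lambda$, and let $k_0$ be the last index with $c_k>0$. Define

$$\Phi(\lambda)=\min\big\{p\,\iota(r):\ p,r\in[0,1],\ \ pr^k\ge c_k\text{ for all }k\ge1\big\}.\tag{13}$$

**Lemma 6.1.** *Problem (13) has a unique minimizer $(p,r)$, and $0<r<\rho$. The set $\mathcal K=\{k:pr^k=c_k\}$ consists of one integer or two consecutive integers. Moreover:*

(i) *If $\max\mathcal K\le2$, then $p=1$. If $p=1$, then $\rho^k\le(1+\lambda)/2$ for all $k\in\mathcal K$.*

(ii) *If $2\rho<1+\lambda$, then $(p,r)=(1,c_1)$ and $\mathcal K=\{1\}$.*

(iii) *If $2\rho>1+\lambda$, then $1\notin\mathcal K$. If also $c_3<c_2^{3/2}$, then $(p,r)=(1,\sqrt{c_2})$ and $\mathcal K=\{2\}$.*

(iv) *As $\rho\to1$ with $\lambda$ fixed, $p\to1-\lambda$, $\min\mathcal K\to\infty$ and $\rho^{\max\mathcal K}\to1$.*

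*Proof.* The feasible set is compact, contains $(1,\rho)$, and has $p,r\ge c_1$. In the variables $(\log p,\log r)$ the constraints are linear, and $\log\iota(r)$ is strictly convex in $\log r$. This gives uniqueness.

The set $\mathcal K$ is nonempty, since otherwise $p$ could be lowered. We have $c_k^2-c_{k-1}c_{k+1}=\lambda\rho^{k-1}(1-\rho)^2>0$. So the ratios $c_k/c_{k-1}$ strictly decrease for $2\le k\le k_0$, and they are less than $\rho$. The line $k\mapsto\log(pr^k)$ lies above the strictly concave sequence $\log c_k$. It can therefore touch it only at one point or at two consecutive points.

(i) If $p<1$, we can lower $r$ slightly while keeping $pr^{\max\mathcal K}$ fixed, and remain feasible. Since $\iota(r)/r^k$ is strictly increasing for $k\le2$, optimality forces $\max\mathcal K\ge3$. If $p=1$ and $k\in\mathcal K$, then $0\ge c_{2k}-c_k^2=\lambda(2\rho^k-1-\lambda)$.

We can now see that $r<\rho$. Either $\mathcal K=\{1\}$ and $r=c_1$, or some $k\ge2$ lies in $\mathcal K$ and $r\le c_k/c_{k-1}$.

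(ii) Here $c_2<c_1^2$, so $c_k<c_1^k$ for all $k\ge2$. The feasible point $(1,c_1)$ is optimal because $p\,\iota(r)\ge\iota(pr)$.

(iii) The first claim follows from (i). Under the additional hypothesis, $c_k<c_2^{k/2}$ for all $k\ne2$. The feasible point $(1,\sqrt{c_2})$ is optimal because $p\,\iota(r)\ge\iota(\sqrt p\,r)$.

(iv) From $r^k\ge c_k$ for every $k$ we get $r\to1$. Since $p\ge c_1$ and $(1-\lambda,1)$ is feasible, $p\to1-\lambda$. The function $\kappa(r)=r\iota'(r)/\iota(r)$ is increasing, and has order $\log\frac1{1-r}$ near $1$. The variation used in (i) gives $\max\mathcal K\ge\kappa(r)\to\infty$. Raising $r$ with $pr^{\min\mathcal K}$ fixed gives $\min\mathcal K\le\kappa(r)\le\kappa(\rho)$. Hence $(1-\rho)\max\mathcal K\to0$. □

From now on $(p,r)$ is this minimizer. Write $z_j=x_jy_j$, and put

$$\bar z=\frac1n\sum_jz_j,\qquad \chi_k=\binom nk^{-1}\sum_{|T|=k}z_T .$$

Comparing sampling with and without replacement gives $|\chi_k-\bar z^k|\le k^2/n$.

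**Lemma 6.2 (the overlap).** *Let $N_n$ be couplings with $I(N_n)\le n\Phi(\lambda)$ and $\liminf\mathbb E_{N_n}\chi_k\ge c_k$ for $1\le k\le k_0$. Then $I(N_n)/n\to\Phi(\lambda)$, and the law of $|\bar z|$ under $N_n$ tends to $p\,\delta_r+(1-p)\,\delta_0$.*

*Proof.* Pass to any subsequence along which $\bar z$ converges in law to some $\xi$. Then $\mathbb E|\xi|^k\ge c_k$.

Under the product of the marginals, $\bar z$ takes each of its $n+1$ values $t$ with probability at most $e^{-n\iota(t)}$. Data processing therefore gives $I(N_n)\ge n\,\mathbb E\,\iota(\bar z)-\log(n+1)$. Hence

$$\mathbb E\,\iota(\xi)\le\liminf I(N_n)/n\le\Phi(\lambda).$$

The sequence $\log\mathbb E|\xi|^k$, $k\ge0$, is convex and nonpositive, and it vanishes at $k=0$. On $1\le k\le k_0$ it lies above the concave sequence $\log c_k$. Separate their piecewise linear interpolants by a line. This gives $\tilde p,\tilde r>0$ with

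$$\tilde p\,\tilde r^k\le\mathbb E|\xi|^k\quad(k\ge0),\qquad \tilde p\,\tilde r^k\ge c_k\quad(k\ge1).$$

Taking $k=0$ and $k\to\infty$ shows $\tilde p,\tilde r\le1$, so the pair is feasible in (13). The coefficients in the series for $\iota$ are positive, so

$$\Phi(\lambda)\le\tilde p\,\iota(\tilde r)\le\mathbb E\,\iota(\xi)\le\Phi(\lambda).$$

Equality holds throughout. Thus $(\tilde p,\tilde r)=(p,r)$ and $\mathbb E\,\xi^{2i}=pr^{2i}$ for all $i\ge1$. These moments determine the law of $|\xi|$. □

**Theorem 6.3 (the staircase of degrees).** *Let $n\to\infty$ and $d/n\to\infty$. Every sequence of stable heads for $P_\rho$ has the following properties.*

(i) *$I/n\to\Phi(\lambda)$. If $\Phi$ is differentiable at $\lambda$, then $D/n\to-\Phi'(\lambda)$.*

(ii) *$\sum_{k\notin\mathcal K}D_k=o(D)$.*

(iii) *Under $Q$, the law of $|\bar z|$ tends to $p\,\delta_r+(1-p)\,\delta_0$.*

*Proof.* Let $N=pP_r+(1-p)P_0$. By convexity, $I(N)\le n\Phi(\lambda)$. The form $\mathbb E_P-\mathbb E_N$ is diagonal in the parities, with multiplier $g_k=\rho^k-pr^k$ in degree $k\ge1$. We have $0\le g_k\le\lambda$ and $g_k\to0$, so $\sup_{k\notin\mathcal K}g_k<\lambda$. By (4) and (5),

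$$n\Phi(\lambda)-I\ \ge\ \frac12\sum_{k\ge1}(\lambda-g_k)D_k\ \ge\ 0.\tag{14}$$

Next apply (6) to the unit vectors $F=\binom nk^{-1/2}(x_T)_{|T|=k}$ and $G=\binom nk^{-1/2}(y_T)_{|T|=k}$. It gives $\mathbb E_Q\chi_k\ge c_k-2D/d$. By (4), $D\le n\log2/\lambda=o(d)$. So Lemma 6.2 applies to $Q$, and yields (iii) and the limit of $I/n$.

The left side of (14) is now $o(n)$, while $D\ge I$ has order $n$. This proves (ii).

Finally, evaluate the same head in the objective with decay $\lambda'\in(0,\rho)$. Its value is $-I+(\lambda'-\lambda)D$. By (5), with the mixture belonging to $\lambda'$, this is at least $-n\Phi(\lambda')$. Hence

$$(\lambda'-\lambda)\,D/n\ge\Phi(\lambda)-\Phi(\lambda')-o(1).$$

Let $n\to\infty$, and then let $\lambda'\to\lambda$ from each side. □

Together with Lemma 6.1, this gives the table of Section 1. For the second row, note that $c_2^{3/2}-c_3=\lambda(1-\frac32\rho)+O(\lambda^2)$.

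It also gives a dichotomy with no hypothesis on spikes. If $p=1$, then $\liminf W/D\ge1-(1+\lambda)^2/4$. If $p<1$, then with probability tending to $1-p$ the model emits a token whose overlap with the context is asymptotically zero. Under the language itself such tokens have vanishing probability.

**Linear probes.** A concept can carry a vanishing share of the variance and still be linearly readable. Readability has its own threshold.

**Theorem 6.4.** *There are $C$ and $n_0$, depending only on $\rho$ and $\lambda$, such that the following holds for $n\ge n_0$ and every stable head for $P_\rho$.*

(i) *If $\rho+\rho^2>1+\lambda$, then for every $j$ and every $e\in\mathbb R^d$,*

$$\big|\mathbb E[x_j\,h_e(x)]\big|\le\frac{Cn}{\sqrt d}\,\|h_e\| .$$

*The left side is zero if $d\ge2^n$.*

(ii) *If $\rho+\rho^2<1+\lambda$ and $d\ge2^n$, then every $x_j$ is a linear function of $h(x)$.*

*Proof. Step 1: a reference head.* Let $\pi$ be the law of maximal entropy on $\{\pm1\}^n$ subject to $M_k:=\mathbb E_\pi\chi_k\ge c_k$ for $k\le k_0$. The law of $z$ under $P$ is strictly feasible. Lagrange duality therefore gives

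$$\pi\propto\exp\sum_{k\le k_0}a_k\chi_k,\qquad a_k\ge0,\qquad a_k=0\text{ unless }M_k=c_k .$$

Let $Q^\circ$ be the coupling in which $z\sim\pi$ is independent of $x$. It is the law of the head with zero biases and

$$h^\circ(x)=\Big(a_{|T|}^{1/2}\tbinom n{|T|}^{-1/2}x_T\Big)_{1\le|T|\le k_0},\qquad w^\circ=h^\circ .$$

Here $|h^\circ|^2$ is the constant $D^\circ=\sum_k a_k$. The form $\mathbb E_P-\mathbb E_{Q^\circ}$ is diagonal in the parities, with multipliers $g_k^\circ=\rho^k-M_k$, and $g_k^\circ=\lambda$ whenever $a_k>0$. So the reference head satisfies (3), and (4) gives $D^\circ\le n\log2/\lambda$.

The law of $z$ under $pP_r+(1-p)P_0$ is feasible, so $I(Q^\circ)\le n\Phi(\lambda)$ and Lemma 6.2 applies. It suffices to argue along subsequences on which $\bar z$ converges in law. On such a subsequence there is $p'\in[c_1/r,\,p]$ with

$$M_k\to pr^k\quad(k\text{ even}),\qquad M_k\to p'r^k\quad(k\text{ odd}).\tag{15}$$

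*Step 2: for large $n$, $|g_k^\circ|\le\lambda$ for all $1\le k\le n$.* For fixed $k$, the limit of $g_k^\circ$ lies in $[0,\rho^k)$. If $k\le k_0$, then $g_k^\circ\le\lambda$ by the constraint. If $k>k_0$, then $\rho^k\le\lambda$. This settles each fixed $k$.

For uniformity, fix $l$, and let $B\subseteq T$ with $|B|=l$ and $|T|=k\ge l$. Condition on the coordinates of $z$ outside $B$. Then $\log\pi$ is a multilinear polynomial in the remaining ones. A monomial of degree $i\ge1$ has coefficient at most $D^\circ(k_0/n)^i$ in absolute value. So the linear coefficients are at most $C_0=k_0\log2/\lambda$, and the nonlinear part is $O_l(1/n)$. Therefore

$$|M_k|=|\mathbb E_\pi z_T|\le(\tanh C_0)^l+O_l(1/n)\qquad\text{for all }k\ge l .$$

Choosing $l$ with $(\tanh C_0)^l+\rho^l\le\lambda/2$ completes the step.

*Step 3: every stable law is close to $Q^\circ$.* Apply (5) to the stable head with $N=Q^\circ$. By Step 2, $I\le I(Q^\circ)$. Then apply (5) to the reference head with $N=Q$, and bound its last term by (6). This gives

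$$0\ \ge\ I-I(Q^\circ)\ \ge\ \mathrm{KL}(Q\|Q^\circ)-2D^\circ D/d .$$

So $\mathrm{KL}(Q\|Q^\circ)=O(n^2/d)$, and $Q=Q^\circ$ if $d\ge2^n$.

*Step 4: proof of (i).* We have $c_3-c_1c_2=\lambda(\rho+\rho^2-1-\lambda)>0$. Also $2\rho>1+\lambda$, so $c_2>c_1^2>0$ and $1\notin\mathcal K$. If $\mathcal K=\{2\}$, then $p=1$ and $r^2=c_2<c_3/c_1$. Otherwise $\mathcal K$ contains some $k\ge3$, and $r^2\le(c_3/c_2)^2<c_3/c_1$. In both cases (15) gives

$$\lim M_1\ge c_3/r^2>c_1 .$$

Thus $\lambda-|g_1^\circ|$ is bounded below by a positive constant for large $n$.

Assume $h_e\ne0$, and scale $e$ so that $\|h_e\|=\|w_e\|=1$. Put $\alpha=\mathbb E[x_jh_e]$ and $\alpha'=\mathbb E[y_jw_e]$. By (3),

$$\lambda\alpha=(\mathbb E_P-\mathbb E_Q)[x_jw_e]=g_1^\circ\alpha'+(\mathbb E_{Q^\circ}-\mathbb E_Q)[x_jw_e].$$

By Pinsker's inequality given $Y$, and then Cauchy–Schwarz, the last term is at most $\sqrt{2\,\mathrm{KL}(Q\|Q^\circ)}$ in absolute value. The same relation holds with $\alpha$ and $\alpha'$ exchanged. Hence

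$$(\lambda-|g_1^\circ|)\max\{|\alpha|,|\alpha'|\}\le\sqrt{2\,\mathrm{KL}(Q\|Q^\circ)},$$

and Step 3 gives (i).

*Step 5: proof of (ii).* Now $c_3<c_1c_2$. Let $k$ be odd with $3\le k\le k_0$. Using (15), the bound $r^2\ge c_2$ and the concavity of $\log c_k$,

$$\lim M_k\ \ge\ c_1c_2^{(k-1)/2}\ >\ c_1(c_3/c_1)^{(k-1)/2}\ \ge\ c_k .$$

So $a_k=0$ for all odd $k\ge3$ when $n$ is large. If $a_1$ vanished too, $\pi$ would be invariant under $z\mapsto-z$, contradicting $M_1\ge c_1>0$. Thus $a_1>0$.

Since $Q=Q^\circ$ and both heads are centred, $\langle h,w\rangle=\sum_ka_k\chi_k$. Multiplying by $y_j$ and averaging over uniform $y$ gives $\langle h(x),\mathbb E[y_jw(y)]\rangle=(a_1/n)\,x_j$. □

## 7. CONSEQUENCES FOR THE SOURCES' STATEMENTS

**In what sense collapse is forbidden.** The assertion in the title of [1] holds for wide minima without spikes, and (2) is its sharp form. The mechanism is different from the one proposed there. The critical heads of Proposition 5.2 store an amount of information of order $n$ with $W/D$ arbitrarily small. Training excludes them, because the tensor square of a nearly collapsed feature is a direction of descent.

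**The level of the dispersion.** Question 9.3 of [2] asks for a converse to the floor under further hypotheses on the head. At critical heads, (4) gives $I\le D\le(I(P)-I)/\lambda$. For independent concepts, Theorem 6.3 determines both the level of $D$ and the component that carries it.

**The measured shares.** The range 79–91% reported in [1] lies above $\frac34$, and the exceptional 69% lies above $\frac12$. This agreement is not a test of Theorem 4.1. A trained transformer need not be a stable point of (1), and $\tau$, $v$ and an effective $\lambda$ have not been measured here.

## 8. RELATION TO PRIOR WORK

For deterministic labels, Zhu et al. [14] prove collapse at the minima of the unconstrained features model. Jiang et al. [3] treat more classes than dimensions. Wu and Papyan [12] measure collapse in language models.

The closest work on soft labels is that of Zhao, Behnia, Vakilian and Thrampoulidis [13]. They fix the language, take $d\ge|\mathcal Y|$, and describe the limit $\lambda\to0$. Section 6 shows that the order of limits matters. For fixed $n$ and $\lambda\to0$, wide minimizers tend to the exact fit, whose features are linear. For any fixed small $\lambda$ and large $n$, they are far from linear once $\rho>\frac12$. This costs little information, since (13) gives $\Phi(\lambda)\ge\iota(\rho)-\lambda\log2$.

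Linear representations of binary concepts are derived in [4] from the next-token loss in a latent concept model, and in [6] from the spectrum of co-occurrence statistics. The spectral approach is developed further in [5]. Theorems 6.3 and 6.4 show where such conclusions stop holding for the regularized objective. We know of no earlier lower bound on $W/D$ by a universal constant at minima with soft labels, and no earlier solution of the model of Section 6 beyond its linear phase.

Several tools are borrowed.

- Lemma 2.2 is convex duality, written in the manner of Topsøe's compensation identity [11] as it is used in [2].
- Perturbing in an unused direction is the standard argument for low-rank factorizations, applied to neural collapse in [14].
- Averaging the Hessian over directions to obtain an error of order $1/d$ follows Mei, Misiakiewicz, Montanari and Oliveira [8].
- Testing a bilinear form on tensor powers of given vectors is familiar from Krivine's work on Grothendieck's inequality [7].

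The proofs above use no numerical computation. Unlike those of [2], they have not been machine-checked.

## 9. THE FRONTIER

**Question 9.1.** Which languages have minima without spikes?

The quantity $\tau$ depends on the fitted law as well as on the data. A criterion in terms of $P$ and $\lambda$ alone would turn Corollary 4.3 into a prediction from corpus statistics.

**Question 9.2.** What happens when $d$ is proportional to $n$?

Theorem 6.3 needs $d\gg n$, and Theorem 6.4(i) is informative for $d\gg n^2$. A narrow head has less room for parities, so linear features may survive at larger $\rho$.

**Question 9.3.** What replaces the staircase for concepts of unequal strength?

The degrees then become multi-indices, and the separation argument of Lemma 6.2 is one-dimensional.

## REFERENCES

[1] B. Abrahao, *Neural Collapse Is Forbidden: Information Floors in Language Models*, arXiv:2607.09487, 2026.

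[2] Korea Superintelligence Labs, *An absolute information floor for softmax heads, with the sharp constant 1/8*, manuscript.

[3] J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You and Z. Zhu, *Generalized Neural Collapse for a Large Number of Classes*, arXiv:2310.05351, 2023.

[4] Y. Jiang, G. Rajendran, P. Ravikumar, B. Aragam and V. Veitch, *On the Origins of Linear Representations in Large Language Models*, arXiv:2403.03867, 2024.

[5] D. Karkada, D. J. Korchinski, A. Nava, M. Wyart and Y. Bahri, *Symmetry in language statistics shapes the geometry of model representations*, arXiv:2602.15029, 2026.

[6] D. J. Korchinski, D. Karkada, Y. Bahri and M. Wyart, *On the Emergence of Linear Analogies in Word Embeddings*, arXiv:2505.18651, 2025.

[7] J.-L. Krivine, *Constantes de Grothendieck et fonctions de type positif sur les sphères*, Advances in Mathematics **31** (1979), 16–30.

[8] S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira, *Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality*, Conference on Learning Theory, 2017.

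[9] D. G. Mixon, H. Parshall and J. Pi, *Neural collapse with unconstrained features*, arXiv:2011.11619, 2020.

[10] V. Papyan, X. Y. Han and D. L. Donoho, *Prevalence of neural collapse during the terminal phase of deep learning training*, Proceedings of the National Academy of Sciences **117** (2020), 24652–24663.

[11] F. Topsøe, *Basic concepts, identities and inequalities — the toolkit of information theory*, Entropy **3** (2001), 162–190.

[12] R. Wu and V. Papyan, *Linguistic Collapse: Neural Collapse in (Large) Language Models*, Advances in Neural Information Processing Systems, 2024.

[13] Y. Zhao, T. Behnia, V. Vakilian and C. Thrampoulidis, *Implicit Geometry of Next-token Prediction: From Language Sparsity Patterns to Model Representations*, arXiv:2408.15417, 2024.

[14] Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam and Q. Qu, *A Geometric Analysis of Neural Collapse with Unconstrained Features*, Advances in Neural Information Processing Systems, 2021.
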